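# Optimal Gaussian reductions for high-dimensional means and stochastic gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an efficient algorithm that turns $n$ samples from an unknown distribution on $\mathbb R^d$ into a vector whose law is $\delta$-close, in total variation, to a Gaussian with the same mean and a known covariance. For sub-Gaussian data with unknown covariance $\Sigma$, the output covariance is at most $(1+\eta)\Sigma/n$ once $n\ge\widetilde O(d/\eta^3)$, with only polylogarithmic dependence on $1/\delta$. Linear dependence on $d$ is necessary, whereas the central limit theorem needs order $d^2$ samples. For data with covariance at most $\lambda I$ and radius $R$, we show that the least achievable variance in the high-accuracy regime is $\Theta(\lambda/n+R^2\log(1/\delta)/n^2)$, in every dimension. The reduction also lets Langevin algorithms run on stochastic gradients with essentially no change in their law.

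## 1 Introduction

How many samples from an arbitrary distribution are worth one Gaussian observation of its mean? Much of learning theory and statistics is developed in the model $Y\sim\mathsf N(\mu,S)$ with $S$ known. Data more often arrive as independent vectors $X_1,\dots,X_n$ with mean $\mu$, dependent coordinates, and an unknown law. A reduction from the second model to the first would transfer every algorithm and guarantee at once.

We therefore look for a randomized function $Y$ of the sample such that
$$
D_{\mathsf{TV}}\big(\mathrm{Law}(Y),\,\mathsf N(\mu,S)\big)\le\delta \tag{1}
$$
for every distribution in a nonparametric class, with $S$ as small as possible. If the data have covariance $\Sigma$, the benchmark is $S\approx\Sigma/n$. To compare methods, take $\Sigma=I$ and $\|X-\mu\|^2=O(d)$.

The classical choice is the sample mean plus a little independent Gaussian noise. The high-dimensional central limit theorems of Zhai (2018), Eldan et al. (2020) and Bonis (2020) then give (1) with nearly optimal covariance from $\widetilde O(d^2/\delta^2)$ samples. For normal approximation of the sample mean, the requirement $n\gg d^2$ cannot be relaxed in general (Portnoy, 1986).

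Rejection sampling gives better accuracy. The law $\mathsf N(\mu,\sigma^2I)$ is a linear tilt of $\mathsf N(0,\sigma^2I)$, and each sample gives an unbiased estimate of the tilt. The Poisson rejection sampler of Chen et al. (2026a,b) therefore applies, and its cost is polylogarithmic in $1/\delta$. However, its output variance is governed by $\|X-\mu\|^2$. It is $\widetilde O(d/n)$ in each direction, a factor of $d$ above the benchmark.

The mean and covariance can both be estimated from about $d$ samples. Between $d$ and $d^2$ samples, neither method reaches the benchmark, even up to a constant factor. This leaves the following question.

> *Can an unknown distribution be reduced to the Gaussian model, with negligible error and almost no loss of efficiency, from a number of samples nearly linear in the dimension?*

### 1.1 Our contribution

We show that it can. Our algorithm reweights the samples by random multipliers from one explicit law. It then adds Gaussian noise whose covariance depends on the same multipliers. The table compares the methods in the setting above, for fixed $\eta>0$.

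| Method | Samples needed | Variance per direction |
|---|---|---|
| Smoothed sample mean | $\widetilde O(d^2/\delta^2)$ | $(1+\eta)/n$ |
| Poisson rejection sampling | $\mathrm{polylog}(1/\delta)$ | $\widetilde O(d/n)$ |
| This paper | $O(d\log(d/\delta))$ | $(1+\eta)/n$ |

**Gaussian reductions.** We prove the following.

- If $\|X-\mu\|\le R$ and $n\gtrsim\eta^{-2}\log(n/\delta)$, then (1) is achievable for every $S\succeq(1+\eta)\Sigma/n+O\big(R^2\log(n/\delta)/(\eta n)^2\big)I$. The dimension does not appear (Theorem 4.1).
- The covariance need not be known. For sub-Gaussian or log-concave data, $\widetilde O(d/\eta^3)$ samples give $S\preceq(1+\eta)\Sigma/n$ (Theorem 4.2).
- The leading constant $1$ is optimal, and for $\delta\le1/n$ so is the order of the second term (Theorem 4.3). Variance $O(1/n)$ requires $n=\Omega(d)$ even for Gaussian data with an unknown, well-conditioned covariance (Theorem 4.4).

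**Stochastic gradients.** An algorithm that sees gradients only through Gaussian noise can be simulated with stochastic gradients. For a well-conditioned log-concave target and bounded isotropic gradient noise, this gives a sampler of constant accuracy that uses $\widetilde O(d^{3/4})$ queries (Section 5).

### 1.2 Related work

**Gaussian approximation.** For restricted families of events, such as rectangles, the central limit theorem holds even when $d\gg n$ (Chernozhukov et al., 2017). A reduction must handle all events. The theory of asymptotic equivalence (Le Cam, 1986) does so for particular models, including densities and multinomials (Nussbaum, 1996; Carter, 2002; Brown et al., 2004). Those reductions go in both directions and use the structure of the model. Ours goes in one direction and keeps only the mean, but it applies to arbitrary light-tailed laws.

**Average-case reductions.** Gaussianizing kernels with negligible error are a basic tool in the study of computational lower bounds (Ma and Wu, 2015; Brennan et al., 2018). Lou et al. (2024) construct such kernels for Laplace, Erlang and uniform location families, by approximating an exact signed kernel with a Markov kernel. These kernels act on scalars from a known source family. Our one-dimensional step also approximates a signed kernel.

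**Poisson estimators and covariance correction.** A product of a Poisson number of unbiased factors is a classical unbiased estimator of an exponential (Wagner, 1988; Beskos et al., 2006). Chen et al. (2026a) use such products to sample Gaussian tilts to high accuracy. We use the same identity with differential operators as the factors.

Subtracting an estimated covariance from injected noise is known in stochastic gradient sampling (Ahn et al., 2012; Vollmer et al., 2016; Das et al., 2023), where it corrects the second cumulant. Multipliers chosen to match a third moment appear in the wild bootstrap (Mammen, 1993). Our multipliers handle all orders together. The analysis uses a stopped Lindeberg interpolation, as is common in martingale central limit theorems (e.g., Bolthausen, 1982).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the semidefinite order. The total variation distance is $D_{\mathsf{TV}}(P,Q)=\sup_{0\le F\le1}|\mathbb E_PF-\mathbb E_QF|$. The standard normal distribution function is $\Phi$, and $\varphi_L$ is the density of $\mathsf N(0,L)$. The letter $G$ denotes an independent standard Gaussian of the appropriate dimension. The constants $C,c_0>0$ and those hidden by $\lesssim$ and $O(\cdot)$ are universal, while $\widetilde O(\cdot)$ also suppresses logarithms.

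## 2 Background on reductions

We name the object of study by analogy with Bernoulli factories (Keane and O'Brien, 1994).

**Definition 2.1 (Gaussian factory).** Let $\mathcal P$ be a class of distributions on $\mathbb R^d$. An *$(n,\delta)$-factory for $\mathcal P$ with covariance $S$* is a Markov kernel from $(\mathbb R^d)^n$ to $\mathbb R^d$ with the following property. For every $P\in\mathcal P$, its output on $n$ independent samples from $P$ satisfies (1), where $\mu$ is the mean of $P$. If $S=\sigma^2I$ with $\sigma>0$, we say that it has *variance* $\sigma^2$.

Total variation does not increase under post-processing. Any estimator or test for the Gaussian model can therefore be applied to the output of a factory, and its risk for a loss in $[0,1]$ changes by at most $\delta$. No smoothness or convexity is needed.

For example, for any Borel set $B$, the region $Y-S^{1/2}B$ covers $\mu$ with probability within $\delta$ of $\mathbb P(G\in B)$. Likewise, the pair $Y\pm S^{1/2}G$ is $\delta$-close to two independent draws from $\mathsf N(\mu,2S)$. This is the property used in data fission (Leiner et al., 2025).

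## 3 Key subroutine: translating a Gaussian

In this section we have independent copies of a short random vector $V$, and we want to sample from $\mathsf N(m\,\mathbb EV,S)$ using about $m$ of them. Proofs are in Appendix B.

### 3.1 The multipliers

We begin with a formal calculation, which serves only as motivation. Translation by $m\,\mathbb EV$ acts on test functions as $\exp(m\,\mathbb EV\cdot\nabla)$. If $N\sim\mathsf{Poisson}(m)$, then
$$
\mathbb E\prod_{i=1}^N(1+V_i\cdot\nabla)=\exp(m\,\mathbb EV\cdot\nabla).
$$
It would thus suffice to implement $1+v\cdot\nabla$ for a given vector $v$.

This operator is not Markov, but we only need to apply it to a Gaussian. Adding $sv$ to the mean and removing $Avv^\top$ from the covariance acts as $\exp(sz-Az^2/2)$, where $z=v\cdot\nabla$. So we want a random pair $(s,A)$ with
$$
\mathbb E\exp(sz-Az^2/2)=1+z. \tag{2}
$$
Comparing coefficients gives $\mathbb Es=1$ and $\mathbb EA=\mathbb Es^2\ge1$. The quantity $\mathbb EA$ is the factor by which the variance will exceed that of the sample mean, so we want it close to $1$.

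There is an explicit solution. Fix $\rho\in(0,1]$ and put
$$
a=1+\rho,\qquad c=\frac{\rho}{1+\rho},\qquad\text{so that}\qquad ac=\rho,\quad \frac1a+c=1.
$$
Let $A$ have density $g_\rho$, and define $s$ from $A$, as follows:
$$
g_\rho(t)=\frac{a^2}{\sqrt{2\pi t^5}}\exp\Big(-\frac{(a-ct)^2}{2t}\Big)\quad(t>0),\qquad s=a-cA. \tag{3}
$$

**Lemma 3.1.** *The function $g_\rho$ is a probability density, $\mathbb EA=1+\rho$, and $\mathbb Ee^{c^2A/2}=e^\rho/(1+\rho)\le2$.*

This generalized inverse Gaussian law is easy to sample. Propose $A=a^2/\chi^2_3$ and accept with probability $e^{-c^2A/2}$. The overall acceptance probability is $(1+\rho)e^{-\rho}\ge2/e$.

Identity (2) cannot hold for all real $z$, because its left side is positive. The following version holds for every bounded test function, and it is the one we use.

**Lemma 3.2 (One step).** *Let $L\ge a/c$, let $F:\mathbb R\to[0,1]$ be measurable, and set $u(x,t)=\mathbb EF(x+\sqrt{L-t}\,G)$ for $0\le t\le L$. Then*
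$$
\Big|\,\mathbb E\big[u(s,A)\mathbf 1\{A<L\}\big]-u(0,0)-\partial_xu(0,0)\Big|\le4e^{-c^2L/2}.
$$

The proof stops a Brownian motion on the line $a-ct$ and differentiates with respect to its starting point.

### 3.2 Combining the steps

Let $\|V\|\le r$ almost surely, where $r>0$. Take $N\sim\mathsf{Poisson}(m)$, copies $V_i$ of $V$, and copies $(s_i,A_i)$ of the pair (3), all independent. Given $S\succeq0$, define
$$
M=\sum_{i=1}^NA_iV_iV_i^\top,\qquad Y=\sum_{i=1}^Ns_iV_i+(S-M)^{1/2}G. \tag{4}
$$
If $M\not\preceq S$, define $Y$ arbitrarily.

**Proposition 3.3.** *For every $L\ge a/c$,*
$$
D_{\mathsf{TV}}\big(\mathrm{Law}(Y),\,\mathsf N(m\,\mathbb EV,S)\big)\le\mathbb P\big(M\not\preceq S-Lr^2I\big)+6m\,e^{-c^2L/2}.
$$

Thus $Y$ is essentially Gaussian provided the covariance $S$ is unlikely to run out. This is a condition in the semidefinite order. Normal approximation of an unweighted sum instead depends on Frobenius norms of cumulants, which is where the extra factor of $d$ arises. The next lemma bounds how much covariance is used.

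**Lemma 3.4.** *For every integer $k\ge1$ and every $u\ge2$, with probability at least $1-ke^{-u}$,*
$$
\sum_{i=1}^kA_iV_iV_i^\top\preceq a^2k\,\mathbb E[VV^\top]+\frac{2ur^2}{c^2}\,I.
$$

## 4 Gaussian factories

Proofs for this section are in Appendix C. Throughout, $\eta\in(0,1]$, $\delta\in(0,\frac12]$, and $\ell=\log(n/\delta)$.

### 4.1 Algorithm

We spend a small part of the sample on centering and apply (4) to the rest.

> **Algorithm 1: Gaussian factory**
>
> **Input:** samples $X_1,\dots,X_n$, target covariance $S$, parameter $\eta$.
>
> 1. Set $\rho=\eta/12$, $k=n-\lceil\rho n\rceil$ and $m=(1-\rho)k$.
> 2. Let $\widehat\mu$ be the average of $X_{k+1},\dots,X_n$. Set $V_i=(X_i-\widehat\mu)/m$ for $i\le k$.
> 3. Draw $N\sim\mathsf{Poisson}(m)$. If $N>k$, output $\widehat\mu$ and stop.
> 4. Draw $(s_i,A_i)_{i\le N}$ independently from (3), and set $M=\sum_{i\le N}A_iV_iV_i^\top$. If $M\not\preceq S$, output $\widehat\mu$ and stop.
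> 5. Output $Y\sim\mathsf N\big(\widehat\mu+\sum_{i\le N}s_iV_i,\ S-M\big)$.

The expected number of arithmetic operations is $O(nd^2+d^3)$.

**Theorem 4.1.** *Let $P$ have mean $\mu$ and covariance $\Sigma$, with $\|X-\mu\|\le R$ almost surely for some $R>0$. Suppose that $n\ge C\ell/\eta^2$ and*
$$
S\succeq(1+\eta)\,\frac{\Sigma}{n}+\frac{CR^2\ell}{\eta^2n^2}\,I. \tag{5}
$$
*Then the output of Algorithm 1 satisfies $D_{\mathsf{TV}}(\mathrm{Law}(Y),\mathsf N(\mu,S))\le\delta$.*

The algorithm does not use $\Sigma$ or $R$. In particular, an upper bound on $\Sigma$ is enough to choose $S$, and the output then has that prescribed Gaussian law up to error $\delta$.

### 4.2 Unknown covariance

Because only an upper bound is needed, an estimate of $\Sigma$ in relative operator norm suffices. Set $\eta'=\eta/16$, $j=\lceil\eta'n/2\rceil$, $n'=n-2j$, and
$$
\widehat\Sigma=\frac1{2j}\sum_{i=1}^j(X_{2i-1}-X_{2i})(X_{2i-1}-X_{2i})^\top,\qquad \widehat S=\frac{1+2\eta'}{1-\eta'}\cdot\frac{\widehat\Sigma}{n'}.
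$$
Let $Y$ be the output of Algorithm 1 on the remaining $n'$ samples, with target $\widehat S$ and parameter $\eta'$.

**Theorem 4.2.** *Let $P$ have mean $\mu$ and covariance $\Sigma\succ0$, and write $W=\Sigma^{-1/2}(X-\mu)$. Suppose that $D\ge d$ satisfies*
$$
\mathbb E\big[\|W\|^2\mathbf 1\{\|W\|^2>D\}\big]\le\frac{\delta}{4n},\qquad n\ge\frac{CD\ell}{\eta^3}.
$$
*Then, with probability at least $1-\delta$ over $\widehat S$,*
$$
\frac\Sigma n\preceq\widehat S\preceq(1+\eta)\frac\Sigma n\qquad\text{and}\qquad D_{\mathsf{TV}}\big(\mathrm{Law}(Y\mid\widehat S),\,\mathsf N(\mu,\widehat S)\big)\le\delta.
$$

If $W$ is $O(1)$-sub-Gaussian, we can take $D=O(d+\ell)$. If $P$ is log-concave, we can take $D=O(d+\ell^2)$, because $\mathbb P(\|W\|\ge Ct)\le e^{-t}$ for $t\ge\sqrt d$ (Paouris, 2006). In both cases the sample complexity is
$$
\boxed{\ \frac{d}{\eta^3}\cdot\mathrm{polylog}\Big(\frac{d}{\eta\delta}\Big)\ }.
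$$

### 4.3 Lower bounds

Let $\mathcal P(\lambda,R)$ be the class of distributions on $\mathbb R^d$ with covariance at most $\lambda I$ and $\|X-\mu\|\le R$ almost surely. The following bounds hold for all kernels, efficient or not.

**Theorem 4.3.** *Let $d\ge1$, $\delta\le1/36$ and $0<4\lambda\le R^2\le\lambda n/\sqrt\delta$. If there is an $(n,\delta)$-factory for $\mathcal P(\lambda,R)$ with variance $\sigma^2$, then*
$$
\sigma^2\ge\big(1-C(\delta+n^{-1/2})\big)\frac\lambda n\qquad\text{and}\qquad\sigma^2\ge c_0\,\frac{R^2\log(1/\delta)}{n^2}.
$$

Suppose in addition that $C\log(1/\delta)\le n\le1/\delta$. Then $\ell\le2\log(1/\delta)$, and Theorems 4.1 and 4.3 show that the optimal variance is
$$
\boxed{\ \Theta\Big(\frac\lambda n+\frac{R^2\log(1/\delta)}{n^2}\Big)\ }.
$$
When the second term is negligible compared with the first, the optimal variance is $(1+o(1))\lambda/n$.

The hard distributions in Theorem 4.3 lie on a line. The next result shows that dimension is an obstacle in its own right, even for very regular data.

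**Theorem 4.4.** *Let $d$ be even and $1\le n\le c_0d$. If there is an $(n,\frac12)$-factory with variance $\sigma^2$ for the class $\{\mathsf N(\mu,\Sigma):\mu\in\mathbb R^d,\ I\preceq\Sigma\preceq2I\}$, then*
$$
\sigma^2\gtrsim\frac{d}{n(n+\sqrt d)}.
$$

In particular, a prescribed variance of order $1/n$ requires $n=\Omega(d)$.

## 5 Sampling with stochastic gradients

Suppose that a query at $x$ returns an independent random vector with mean $\nabla f(x)$ and law in $\mathcal P(\lambda,R)$. The law may depend on $x$. Proofs for this section are in Appendix D.

**Corollary 5.1.** *Suppose an algorithm accesses $f$ only through $K$ draws from $\mathsf N(\nabla f(x),\sigma^2I)$ at adaptively chosen points $x$. Then its whole trajectory can be simulated to total variation error $\delta$ using*
$$
\widetilde O\Big(K\Big(1+\frac R\sigma+\frac\lambda{\sigma^2}\Big)\Big)
$$
*stochastic gradients.*

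Underdamped Langevin Monte Carlo is such an algorithm. With step size $h$ and friction $\gamma$, it solves
$$
dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-\nabla f(x_{ih})\,dt+\sqrt{2\gamma}\,dB_t,\qquad t\in[ih,(i+1)h]. \tag{6}
$$
Let $f$ be $\alpha$-strongly convex and $\beta$-smooth, with its minimum at the origin, and put $\kappa=\beta/\alpha$. Zhang et al. (2023) show that, from a suitable centered Gaussian initialization, (6) reaches KL divergence $\varepsilon^2$ from the target $\propto e^{-f}$ after $K$ steps, with
$$
\gamma=\Theta(\sqrt\beta),\qquad h=\widetilde\Theta\Big(\frac{\varepsilon\sqrt\alpha}{\beta\sqrt d}\Big),\qquad K=\widetilde\Theta\Big(\frac{\kappa^{3/2}\sqrt d}{\varepsilon}\Big). \tag{7}
$$

**Corollary 5.2.** *In this setting, with $K$ as in (7), the target can be sampled to total variation error $O(\varepsilon)$ using*
$$
\widetilde O\Big(K+\frac\lambda\alpha+R\sqrt{\frac K\alpha}\Big)
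$$
*stochastic gradients.*

When $\alpha,\beta,\lambda=\Theta(1)$ and $R^2=O(d)$, this is $\widetilde O(\sqrt d/\varepsilon+d^{3/4}/\sqrt\varepsilon)$. The cost of the sampler of Chen et al. (2026b) grows with $R^2/\alpha$, which can be of order $d$ here. Their dependence on $1/\varepsilon$ is polylogarithmic, so neither bound implies the other.

## 6 Conclusion

For inference about the mean, a light-tailed distribution is essentially at least as informative as a Gaussian with the same covariance, once the sample size exceeds the dimension by logarithmic factors. The reduction is explicit, and linear dependence on the dimension cannot be avoided.

Three questions remain. We have not determined the optimal power of $\eta$ in Theorem 4.2. For constant $\delta$, our upper and lower bounds on the second variance term differ by a factor of $\log n$. Finally, the construction applies to means, and it would be useful to extend it to nonlinear parameters such as risk minimizers.

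## A Technical tools

We use the following standard results.

**Fact A.1 (Brownian motion and a line; Karatzas and Shreve, 1991).** Let $B$ be a standard Brownian motion started at $x<a$, let $c>0$, and let $\tau$ be the first time that $B_t=a-ct$. Then $\tau$ has probability density
$$
p_x(t)=\frac{a-x}{\sqrt{2\pi t^3}}\exp\Big(-\frac{(a-x-ct)^2}{2t}\Big).
$$
With $b=a-cL$, the measure $\mathbb P(\tau>L,\ B_L\in dy)$ is supported on $y<b$ and has density
$$
q_x(y)=\varphi_L(y-x)\big(1-e^{-2(a-x)(b-y)/L}\big).
$$
For $z>0$ and $\theta\ge0$, the Laplace transform of the passage time to level $z$ is
$$
\int_0^\infty\frac{z}{\sqrt{2\pi t^3}}\,e^{-z^2/(2t)-\theta^2t/2}\,dt=e^{-z\theta}. \tag{8}
$$

**Fact A.2 (Matrix concentration; Tropp, 2012).** Let $H$ be a fixed symmetric $d\times d$ matrix, and let $M_i$ be independent symmetric random matrices with $\mathbb Ee^{M_i}$ finite. Then
$$
\mathbb E\operatorname{tr}\exp\Big(H+\sum_iM_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log\mathbb Ee^{M_i}\Big).
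$$
If $M_1,\dots,M_j$ are i.i.d. with mean $I$ and $0\preceq M_i\preceq BI$, then for $t\in(0,1]$,
$$
\mathbb P\Big(\Big\|\frac1j\sum_iM_i-I\Big\|>t\Big)\le2d\,e^{-t^2j/(3B)}.
$$

**Fact A.3 (Vector concentration; Pinelis, 1994).** The average of $j$ independent centered vectors of norm at most $R$ has norm greater than $t$ with probability at most $2e^{-jt^2/(2R^2)}$.

We also use the Chernoff bound $\mathbb P(\mathsf{Poisson}(m)>k)\le e^{-(k-m)^2/(2k)}$ for $k\ge m$.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Divide (8) by $z$ and differentiate in $z$. This gives
$$
\int_0^\infty\frac{1}{\sqrt{2\pi t^5}}\,e^{-z^2/(2t)-\theta^2t/2}\,dt=\frac{(1+z\theta)e^{-z\theta}}{z^3}.
$$
Expanding the square in (3),
$$
g_\rho(t)=\frac{a^2e^{ac}}{\sqrt{2\pi t^5}}\,e^{-a^2/(2t)-c^2t/2}.
$$
Taking $(z,\theta)=(a,c)$ shows that $\int g_\rho=(1+ac)/a=1$. Taking $(z,\theta)=(a,0)$ gives $\mathbb Ee^{c^2A/2}=e^\rho/a\le e/2$. Finally, $t\,g_\rho(t)=a\,p_0(t)$, so $\mathbb EA=a$. ∎

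### B.2 Proof of Lemma 3.2

Since $L\ge a/c=(1+\rho)^2/\rho$, we have $L\ge4$ and $b=a-cL\le0$. Start a Brownian motion at $x\in[-\frac12,\frac12]$, so that $u(x,0)=\mathbb EF(B_L)$. The strong Markov property at $\tau$ and Fact A.1 give
$$
u(x,0)=\int_0^Lu(a-ct,t)\,p_x(t)\,dt+\int_{-\infty}^bF(y)\,q_x(y)\,dy. \tag{9}
$$

We may differentiate under both integrals. Indeed, $a-x\ge\frac12$, so $\partial_xp_x(t)$ is uniformly bounded for $t\in(0,L]$. Also, $\partial_xq_x(y)$ is bounded, uniformly in $x$, by a function with Gaussian decay.

Apply $1+\partial_x$ to (9) at $x=0$. In the first integral, the relation $1/a+c=1$ gives
$$
(1+\partial_x)p_x(t)\big|_{x=0}=p_0(t)\Big(1-\frac1a+\frac{a-ct}{t}\Big)=\frac at\,p_0(t)=g_\rho(t).
$$
The first integral therefore becomes $\mathbb E[u(s,A)\mathbf 1\{A<L\}]$.

In the second integral, put $w=(b-y)/L>0$. Then
$$
(1+\partial_x)q_x(y)\big|_{x=0}=\varphi_L(y)\Big[\Big(1+\frac yL\Big)(1-e^{-2aw})-2we^{-2aw}\Big].
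$$
Since $2we^{-2aw}\le1$, this is at most $\varphi_L(y)(2+|y|/L)$ in absolute value. As $b\le0$, the second integral contributes at most
$$
2\Phi(b/\sqrt L)+\varphi_L(b)\le\Big(1+\frac1{\sqrt{2\pi L}}\Big)e^{-b^2/(2L)}\le1.2\,e^{-b^2/(2L)}.
$$
To finish, note that $b^2/(2L)\ge c^2L/2-ac\ge c^2L/2-1$ and $1.2e<4$. ∎

### B.3 Proof of Proposition 3.3

We may assume $S\succeq Lr^2I$, since otherwise the first term of the bound equals $1$. Write $\theta=m\,\mathbb EV$. Fix a measurable $F:\mathbb R^d\to[0,1]$, and for $Q\succeq0$ define
$$
U(x,Q)=\mathbb EF(x+Q^{1/2}G).
$$
When $Q\succeq Lr^2I$, this function is smooth in $x$, with $\|\nabla_xU(x,Q)\|\le(Lr^2)^{-1/2}$.

**Step 1: a single jump.** Fix $x$, a matrix $Q\succeq Lr^2I$, and a vector $v$ with $\|v\|\le r$. Then $Q-Lvv^\top\succeq0$. Apply Lemma 3.2 to the function $y\mapsto U(x+yv,\,Q-Lvv^\top)$. Covariances of independent Gaussians add, so the function $u$ of that lemma is
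$$
u(y,t)=U(x+yv,\,Q-tvv^\top).
$$
The lemma gives
$$
\Big|\,\mathbb E\big[U(x+sv,Q-Avv^\top)\mathbf 1\{A<L\}\big]-U(x,Q)-v\cdot\nabla_xU(x,Q)\Big|\le4e^{-c^2L/2}.
$$
Average over $v=V$ and multiply by $m$. It follows that
$$
\mathcal D(x,Q):=m\,\mathbb E\big[U(x+sV,Q-AVV^\top)\mathbf 1\{A<L\}-U(x,Q)\big]-\theta\cdot\nabla_xU(x,Q)
$$
satisfies
$$
|\mathcal D(x,Q)|\le4m\,e^{-c^2L/2}. \tag{10}
$$

**Step 2: interpolation.** Realize $N$ as the number of points $t_1<\dots<t_N$ of a Poisson process of rate $m$ on $[0,1]$, with marks $(V_i,A_i)$. Set
$$
Z_t=\sum_{t_i\le t}s_iV_i+(1-t)\theta,\qquad Q_t=S-\sum_{t_i\le t}A_iV_iV_i^\top.
$$
Let $T$ be the first $t_i$ at which $A_i\ge L$ or $Q_{t_i}\not\succeq Lr^2I$. Set $T=\infty$ if there is no such point.

Define a process $H_t\in[0,1]$ as follows.

- For $t<T$, let $H_t=U(Z_t,Q_t)$.
- For $t\ge T$, let $H_t=0$ if the mark at $T$ has $A_i\ge L$.
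- For $t\ge T$, let $H_t=U(Z_T,Q_T)$ otherwise. This is well defined because $Q_T\succeq Q_{T-}-Lr^2I\succeq0$ in this case.

Before $T$ and between jumps, $H_t$ has the bounded derivative $-\theta\cdot\nabla_xU(Z_t,Q_t)$. At a point $t_i\le T$, its jump is
$$
U\big(Z_{t_i-}+s_iV_i,\ Q_{t_i-}-A_iV_iV_i^\top\big)\mathbf 1\{A_i<L\}-U(Z_{t_i-},Q_{t_i-}).
$$
These jumps are bounded, so the compensation formula for marked Poisson processes gives
$$
\mathbb EH_1-H_0=\mathbb E\int_0^{T\wedge1}\mathcal D(Z_t,Q_t)\,dt.
$$
For $t<T$ we have $Q_t\succeq Lr^2I$. Hence (10) yields $|\mathbb EH_1-H_0|\le4me^{-c^2L/2}$.

**Step 3: the endpoints.** The value $H_0=U(\theta,S)$ is the expectation of $F$ under $\mathsf N(\theta,S)$. On the event $\{T=\infty\}$, the value $H_1$ is the conditional expectation of $F(Y)$ given the marked process. Both $H_1$ and this conditional expectation always lie in $[0,1]$, so
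$$
|\mathbb EF(Y)-\mathbb EH_1|\le\mathbb P(T\le1).
$$
The matrices $Q_t$ decrease to $Q_1=S-M$. Therefore
$$
\mathbb P(T\le1)\le\mathbb P(M\not\preceq S-Lr^2I)+m\,\mathbb P(A\ge L).
$$
Lemma 3.1 and Markov's inequality give $\mathbb P(A\ge L)\le2e^{-c^2L/2}$. Adding the bounds and taking the supremum over $F$ proves the proposition. ∎

### B.4 Proof of Lemma 3.4

The function $x\mapsto\mathbb Ee^{xA}-1$ is convex and vanishes at $0$. By Lemma 3.1, for $0\le x\le c^2/2$,
$$
\mathbb Ee^{xA}-1\le\frac{2x}{c^2}\Big(\frac{e^\rho}{a}-1\Big)=xa\cdot\frac{2(e^\rho-1-\rho)}{\rho^2}\le a^2x.
$$
Put $\vartheta=c^2/(2r^2)$. For $0<\|v\|\le r$, it follows that
$$
\mathbb Ee^{\vartheta Avv^\top}=I+\big(\mathbb Ee^{\vartheta\|v\|^2A}-1\big)\frac{vv^\top}{\|v\|^2}\preceq I+\vartheta a^2vv^\top.
$$
The resulting inequality also holds for $v=0$. Averaging over $V$ and using $\log X\preceq X-I$, we obtain
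$$
\log\mathbb Ee^{\vartheta AVV^\top}\preceq\vartheta a^2\,\mathbb E[VV^\top].
$$

Let $H=k\vartheta a^2\,\mathbb E[VV^\top]$ and $\Xi=\vartheta\sum_{i\le k}A_iV_iV_i^\top-H$. Fact A.2 gives $\mathbb E\operatorname{tr}e^\Xi\le d$. To remove the dimension, we use the function $\psi(x)=e^x-x-1\ge0$, as in Hsu et al. (2012):
$$
\mathbb E\operatorname{tr}\psi(\Xi)\le-\mathbb E\operatorname{tr}\Xi\le\operatorname{tr}H\le k\vartheta a^2r^2=\frac{k\rho^2}{2}\le\frac k2.
$$
The function $\psi$ increases on $[0,\infty)$, and $\psi(u)\ge e^u/2$ for $u\ge2$. By Markov's inequality, $\mathbb P(\lambda_{\max}(\Xi)>u)\le ke^{-u}$. Dividing $\Xi\preceq uI$ by $\vartheta$ gives the claim. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

For $C$ large we have $\rho n\ge1$. Hence $k\ge(1-2\rho)n$ and $m\ge3n/4$. By Fact A.3, with probability at least $1-\delta/4$,
$$
\|\widehat\mu-\mu\|^2\le\frac{2R^2\log(8/\delta)}{\rho n}. \tag{11}
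$$
Condition on a value of $\widehat\mu$ that satisfies (11). We also have $\|\widehat\mu-\mu\|\le R$. The vectors $V_i$ are then i.i.d., with
$$
\|V_i\|\le r:=\frac{2R}m,\qquad m\,\mathbb EV=\mu-\widehat\mu,\qquad\mathbb E[VV^\top]=\frac{\Sigma+(\mu-\widehat\mu)(\mu-\widehat\mu)^\top}{m^2}.
$$
Since $\rho=\eta/12$,
$$
\frac{a^2k}{m^2}=\frac{(1+\rho)^2}{(1-\rho)^2k}\le\frac1{(1-\rho)^4(1-2\rho)n}\le\frac1{(1-6\rho)n}\le\frac{1+\eta}{n}.
$$

Set $u=\log(28n/\delta)$ and $L=2u/c^2$. Then $u\ge2$ and $L\ge a/c$. Using (11) and $c\ge\rho/2$,
$$
a^2k\,\mathbb E[VV^\top]+2Lr^2I\preceq(1+\eta)\frac\Sigma n+\Big(\frac{4R^2\log(8/\delta)}{\rho n^2}+\frac{16uR^2}{c^2m^2}\Big)I\preceq S, \tag{12}
$$
provided the constant in (5) is large enough.

Extend $V_1,\dots,V_k$ to an infinite i.i.d. sequence and consider the construction (4). After adding $\widehat\mu$, it agrees with Algorithm 1 whenever $N\le k$. In that case we also have $M\preceq\sum_{i\le k}A_iV_iV_i^\top$. Lemma 3.4 and (12) therefore give
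$$
\mathbb P(M\not\preceq S-Lr^2I)\le\mathbb P(N>k)+ke^{-u}.
$$
By Proposition 3.3, the conditional law of the algorithm's output is within
$$
2\,\mathbb P(N>k)+(k+6m)e^{-u}\le2e^{-\rho^2k/2}+\frac\delta4\le\frac{3\delta}4
$$
of $\mathsf N(\mu,S)$. The last step uses $n\ge C\ell/\eta^2$. The target law does not depend on $\widehat\mu$, so averaging over $\widehat\mu$ completes the proof. ∎

### C.2 Proof of Theorem 4.2

The procedure is equivariant in law under invertible affine maps. We may therefore assume $\mu=0$ and $\Sigma=I$.

**Truncation.** Put $\zeta=\delta/(4n)$. For $C$ large, $2\zeta\le\eta'$. Let $P'$ be $P$ conditioned on $\|X\|^2\le D$, and let $\mu'$ and $\Sigma'$ be its mean and covariance. Since $D\ge1$, the tail hypothesis implies
$$
D_{\mathsf{TV}}(P,P')\le\zeta,\qquad\big\|\mathbb E[X\mathbf 1\{\|X\|^2>D\}]\big\|\le\zeta,\qquad(1-\zeta)I\preceq\mathbb E[XX^\top\mathbf 1\{\|X\|^2\le D\}]\preceq I.
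$$
It follows that
$$
\|\mu'\|\le2\zeta,\qquad(1-\eta')I\preceq\Sigma'\preceq(1+\eta')I.
$$
Moreover, under $P'$ we have $\|\Sigma'^{-1/2}(X-\mu')\|^2\le2D$ almost surely.

**The covariance estimate.** Let $\mathcal E$ be the event $(1-\eta')\Sigma'\preceq\widehat\Sigma\preceq(1+\eta')\Sigma'$. Under $P'$, and in coordinates where $\Sigma'=I$, the matrix $\widehat\Sigma$ is an average of $j$ i.i.d. positive semidefinite matrices with mean $I$ and norm at most $4D$. By Fact A.2, under $P$,
$$
\mathbb P(\mathcal E^c)\le2j\zeta+2d\exp\Big(-\frac{\eta'^3n}{24D}\Big)\le\delta.
$$
Here we used $n\ge CD\ell/\eta^3$ and $d\le D\le n$.

We have $n'\ge(1-2\eta')n$. On $\mathcal E$, therefore,
$$
\frac In\preceq\frac{(1+2\eta')\Sigma'}{n'}\preceq\widehat S\preceq\frac{(1+2\eta')(1+\eta')^2}{(1-\eta')(1-2\eta')}\cdot\frac In\preceq\frac{I}{(1-7\eta')n}\preceq(1+\eta)\frac In.
$$

**The output.** Fix a value of $\widehat S$ for which $\mathcal E$ holds. The remaining samples are independent of $\widehat S$. Replacing their law by $P'$ changes the output law by at most $n'\zeta\le\delta/4$.

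In coordinates where $\Sigma'=I$, apply Theorem 4.1 with parameters $(n',\eta',\delta/2)$ and $R^2=2D$. Its sample size condition holds. Condition (5) holds because $\widehat S\succeq(1+2\eta')I/n'$ and $n'\gtrsim CD\ell/\eta^3$. The output is therefore within $\delta/2$ of $\mathsf N(\mu',\widehat S)$.

Finally, in the original coordinates,
$$
D_{\mathsf{TV}}\big(\mathsf N(\mu',\widehat S),\mathsf N(0,\widehat S)\big)\le\tfrac12\|\widehat S^{-1/2}\mu'\|\le\zeta\sqrt n\le\delta/4.
$$
The three errors sum to at most $\delta$. ∎

### C.3 Proof of Theorem 4.3

We use distributions on the first coordinate axis and look only at the first coordinate of the output. So we may take $d=1$.

**The first bound.** We may assume that $\delta+n^{-1/2}$ is smaller than a suitable constant, since the bound is otherwise vacuous. For $h\in\{0,n^{-1/2}\}$, let $P_h$ put mass $(1\pm h)/2$ on $\pm\sqrt\lambda$. Both laws lie in $\mathcal P(\lambda,R)$, because $R\ge2\sqrt\lambda$.

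Write $\Psi(x)=2\Phi(x/2)-1$, which is the total variation distance between $\mathsf N(0,1)$ and $\mathsf N(x,1)$ for $x\ge0$. The likelihood ratio of the two samples is monotone in their sum. Their total variation distance is therefore attained by a threshold on the sum. By the Berry–Esseen theorem, it is at most $\Psi(1)+O(n^{-1/2})$.

The two means differ by $\sqrt{\lambda/n}$, so data processing gives
$$
\Psi\Big(\frac{\sqrt{\lambda/n}}{\sigma}\Big)\le\Psi(1)+2\delta+O(n^{-1/2}).
$$
The function $\Psi$ is increasing, and its derivative is bounded below on $[1,2]$. Hence $\sqrt{\lambda/n}/\sigma\le1+O(\delta+n^{-1/2})$, which proves the first bound.

**The second bound.** Put $p=\sqrt\delta/n$. Let $P$ be the point mass at $0$. Let $P'$ put mass $p$ at $R$ and the rest at $0$. Both lie in $\mathcal P(\lambda,R)$, because $pR^2\le\lambda$. Let $\nu$ and $\nu'$ be the corresponding output laws.

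A sample from $P'$ consists entirely of zeros with probability at least $1-np$. Hence $\nu'\ge(1-\sqrt\delta)\nu$ as measures.

Define $t$ by $\Phi(-t)=\sqrt\delta$, and let $E=(-\infty,-t\sigma]$. Since $\delta\le1/36$, we have $t>0$ and $t^2\gtrsim\log(1/\delta)$. We use the inequality $\Phi(-t-x)\le e^{-tx}\Phi(-t)$, valid for $x\ge0$. Together with the factory guarantee, it gives
$$
(1-\sqrt\delta)(\sqrt\delta-\delta)\le(1-\sqrt\delta)\nu(E)\le\nu'(E)\le\sqrt\delta\,e^{-tpR/\sigma}+\delta.
$$
Dividing by $\sqrt\delta$,
$$
e^{-tpR/\sigma}\ge1-3\sqrt\delta\ge e^{-6\sqrt\delta}.
$$
Thus $\sigma\ge tR/(6n)$, which proves the second bound. ∎

### C.4 Proof of Theorem 4.4

Since $1\le n\le c_0d$, taking $c_0$ small makes $d$ as large as we need.

**The experiment.** Let $\Pi$ be the orthogonal projector onto a uniformly random subspace of dimension $d/2$, and let $J=2\Pi-I$. Independently, let $\mu\sim\mathsf N(0,\tau^2I)$. The samples are $X_i=\mu+\xi_i$, where the $\xi_i$ are i.i.d. $\mathsf N(0,\Pi)$ given $\Pi$.

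Adding independent standard Gaussian noise to each sample gives covariance $I+\Pi$, which lies between $I$ and $2I$. Run the factory on these noisy samples, and call its output $Y$. With $\Delta=Y-\mu$, the law of $(\Pi,\Delta)$ is within $1/2$ of the law of $(\Pi,\sigma G)$.

Let $\bar X$ and $\bar\xi$ be the averages of the $X_i$ and the $\xi_i$. Let $e_i=\xi_i-\bar\xi=X_i-\bar X$ be the residuals, and put $Z=Y-\bar X$. Then $Z$ is a randomized function of $(\bar X,e)$, and
$$
\Delta=Z+\bar\xi.
$$
Given $(\Pi,\xi)$, the vector $\bar X$ has law $\mathsf N(\bar\xi,\tau^2I)$. Replace it with an independent draw from $\mathsf N(0,\tau^2I)$, generate $Z$ from $(\bar X,e)$ as before, and define $\Delta=Z+\bar\xi$. For $\tau$ large, this changes the joint law by at most $1/20$.

We work in this modified experiment. In it, $Z$ is conditionally independent of $\Pi$ given $e$. Also, given $(\Pi,e,Z)$, we have $\bar\xi\sim\mathsf N(0,\Pi/n)$, because a Gaussian sample mean is independent of its residuals.

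**A lower bound on $\langle Z,JZ\rangle$.** Almost surely, the residuals span a subspace $E$ of dimension $n-1$. By rotation invariance, given $e$, the range of $\Pi$ is the direct sum of $E$ and a uniformly random subspace of $E^\perp$ of dimension $d/2-n+1$.

For a fixed unit vector $w\in E^\perp$, the variable $\|\Pi w\|^2$ then has a beta distribution. Its mean is
$$
\frac{d/2-n+1}{d-n+1}\ge\frac12-\frac nd,
$$
and its variance is at most $1/d$. Write $Z=Z_E+Z_\perp$ with $Z_E\in E$ and $Z_\perp\in E^\perp$. Then
$$
\langle Z,JZ\rangle=\|Z_E\|^2+2\|\Pi Z_\perp\|^2-\|Z_\perp\|^2.
$$
Chebyshev's inequality, applied conditionally on $(e,Z)$, shows that with probability at least $0.99$,
$$
\langle Z,JZ\rangle\ge-C\,\|Z\|^2\,\frac{n+\sqrt d}{d}. \tag{13}
$$

**Conclusion.** By Chebyshev's inequality again, each of the following holds with probability at least $0.99$:
$$
\frac d{4n}\le\|\bar\xi\|^2\le\frac dn,\qquad|\langle Z,\bar\xi\rangle|\le\frac{C\|Z\|}{\sqrt n}. \tag{14}
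$$
The matrix $J$ has trace $0$ and $J^2=I$. So if $\Delta$ were $\sigma G$, the bounds
$$
|\langle\Delta,J\Delta\rangle|\le C\sigma^2\sqrt d,\qquad\|\Delta\|^2\le C\sigma^2d \tag{15}
$$
would both hold with probability at least $0.98$. In the modified experiment, they hold with probability at least $0.98-0.55=0.43$. Hence there is an outcome satisfying (13), (14) and (15).

Put $\omega=\sigma^2+1/n$. On this outcome, $\|Z\|^2\le2\|\Delta\|^2+2\|\bar\xi\|^2\lesssim\omega d$. Since $J\bar\xi=\bar\xi$,
$$
\frac d{4n}\le\|\bar\xi\|^2=\langle\Delta,J\Delta\rangle-\langle Z,JZ\rangle-2\langle Z,\bar\xi\rangle\lesssim\omega\sqrt d+\omega(n+\sqrt d)+\sqrt{\frac{\omega d}n}.
$$
The last term is at most $\omega\sqrt d$, because $\omega\ge1/n$. Therefore
$$
\omega\gtrsim\frac{d}{n(n+\sqrt d)}.
$$
We have $d/(n+\sqrt d)\ge1/(c_0+\sqrt{c_0})$. For $c_0$ small, this forces $\omega\ge2/n$, and so $\sigma^2\ge\omega/2$. ∎

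## D Proofs for Section 5

**Proof of Corollary 5.1.** Answer each request by running Algorithm 1 on $n$ fresh stochastic gradients at the requested point, with $S=\sigma^2I$ and $\eta=1$. By Theorem 4.1, each answer has conditional total variation error at most $\delta/K$ as soon as
$$
n\ge C\Big(\frac\lambda{\sigma^2}+\frac R\sigma\sqrt{\log(nK/\delta)}+\log(nK/\delta)\Big).
$$
Couple the simulated and ideal runs one request at a time. They differ with probability at most $\delta$, and the simulation uses $Kn$ queries. ∎

**Proof of Corollary 5.2.** One step of (6) from position $x$ is determined by the current state and the driving path
$$
t\mapsto-t\nabla f(x)+\sqrt{2\gamma}\,B_t,\qquad t\in[0,h].
$$
Given its endpoint, this path is a Brownian bridge whose law does not involve $\nabla f(x)$. The endpoint is $-h$ times a draw from $\mathsf N(\nabla f(x),(2\gamma/h)I)$.

Corollary 5.1 therefore applies with $\sigma^2=2\gamma/h$ and $\delta=\varepsilon$. The number of queries is
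$$
\widetilde O\Big(K+R\sqrt K\sqrt{\frac{Kh}\gamma}+\lambda\,\frac{Kh}\gamma\Big).
$$
By (7), $Kh/\gamma=\widetilde O(1/\alpha)$, which gives the stated count. Pinsker's inequality bounds the total variation error of the ideal chain by $\varepsilon$, and the simulation adds at most $\varepsilon$. ∎
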